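# Optimal Return Discrepancy in Model-based Multi-agent Learning with Signed Opponent-wise Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far communication with real opponents can reduce the return discrepancy in model-based multi-agent reinforcement learning (MARL). In the bound of Zhang et al. (2021), opponent models with errors $\epsilon_j$ contribute $\lambda=(k+1)\sum_j\epsilon_j$ to the discrepancy of a $k$-step rollout. We propose Signed Opponent-wise Rollouts (SOR), which remove this bias by occasionally asking an opponent for its action distribution. When $\lambda\le1$, a total of $Q$ such calls replaces $\lambda$ by a root-mean-square error $O(\lambda/\sqrt{1+Q})$, for any number of agents, rollout length and action space. We prove that this rate is optimal among all adaptive schemes. For a bounded number of agents, we determine the optimal rate for every $\lambda$. We also find the optimal rate when a call returns only a sampled action, which shows that the richer reply is necessary.

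## 1 Introduction

An agent that learns from simulated data in a multi-agent system must simulate the other agents as well as the environment. It can use learned opponent models, which bias its returns, or call the real opponents, which costs communication. Zhang et al. (2021) named the number of calls the *opponent sample complexity*. Their main theorem bounds the bias of a branched rollout, and their method AORPO lowers it by substituting real actions for some simulated ones.

Each substitution removes the error of one opponent at one step. With $n$ agents, removing the whole opponent term therefore takes $(k+1)(n-1)$ calls in every rollout, however accurate the models are. A finer analysis of the same rollout cannot change this, since the term has the right order in the worst case.

We spend calls on the *difference* between an opponent and its model instead. A call spawns a positive and a negative branch, whose contributions cancel the model error in expectation. Our contributions are as follows.

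- We prove a discrepancy bound with no opponent term (Theorem 1). Whenever the earlier bound is nontrivial, it needs $O(1)$ expected calls per rollout and has bounded variance.
- We prove a bound for every total call budget (Theorem 2). At zero calls it implies the theorem of Zhang et al.
- We prove lower bounds against all adaptive schemes (Theorems 3 and 4). The main tool is an information contraction inequality for a noisy channel whose noise the observer may choose to uncover.

## 2 Related Work

Branched rollouts were analyzed by Janner et al. (2019), with variants by Lai et al. (2020) and Fan and Ramadge (2020). Zhang et al. (2021), the closest work, added opponent models. Lobel and Parr (2024) found the exact worst case of the simulation lemma, and we use their overlap argument for the policy shift term. That argument turns $\lambda$ into $1-\prod_j(1-\epsilon_j)^{k+1}$, which still has order $\min\{1,\lambda\}$. Dann et al. (2026) respond to this tightness by changing how the model is trained. We keep the models fixed.

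Feng et al. (2019) study how an approximate model changes the sample complexity of tabular planning. Speculative decoding (Leviathan et al., 2023) corrects a draft model exactly, and Luo and Yu (2026) sample residual pairs to estimate disagreement between two sequence models. Both evaluate the true distribution at every position, which here would mean calling every opponent at every step.

Our sampling devices are classical. Splitting a signed kernel into two probability kernels underlies weak derivatives (Pflug, 1996). Creating particles in pairs of opposite sign is the basis of Wigner Monte Carlo (Nedjalkov et al., 2004; Shao and Xiong, 2016). Our exact sampling step is the composition method (Devroye, 1986). An exponential overhead like ours occurs in quantum error cancellation (Temme et al., 2017), with lower bounds in that model by Takagi et al. (2022). Our lower bound builds on information contraction along trees (Evans and Schulman, 1999; Evans et al., 2000), which we extend to an observer who inspects leaves and edges adaptively.

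## 3 Problem Definition and Sample Complexity

### 3.1 Problem Definition

Consider an $n$-agent stochastic game with dynamics $\mathcal T$ and discount $\gamma\in(0,1)$. Agents act independently given the state. The ego agent $i$ has reward $|r|\le r_{\max}$. As in the proofs of Zhang et al., its return is normalized:
$$\eta_i=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,r(s_t,a_t).$$
We adopt their three assumptions on the current policies $\pi^j$, data-collecting policies $\pi^j_D$, opponent models $\hat\pi^j$ and dynamics model $\hat{\mathcal T}$:

- $\sup_sD_{TV}(\pi^j(\cdot|s),\pi_D^j(\cdot|s))\le\epsilon_\pi^j$ for all $j$. Put $\epsilon_\pi=\sum_{j=1}^n\epsilon_\pi^j$.
- $\sup_sD_{TV}(\pi^j(\cdot|s),\hat\pi^j(\cdot|s))\le\epsilon_j\in(0,1]$ for $j\ne i$.
- $\mathbb E\,D_{TV}(\mathcal T(\cdot|s_t,a_t),\hat{\mathcal T}(\cdot|s_t,a_t))\le\epsilon_m'$ for all $t$, under the current policies and real dynamics.

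Our method takes the bounds $\epsilon_j$ as input.

To define a branched rollout, draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. Run $\pi_D$ in the real game for $(T-k)_+$ transitions to obtain the branch state. Then run $(\pi^i,\hat\pi^{-i})$ in $\hat{\mathcal T}$ for $\min\{T,k\}$ transitions, choose one more joint action, and record its reward. The mean is $\eta_i^{\rm branch}$. Let $J$ be the mean when the real opponents $\pi^{-i}$ replace $\hat\pi^{-i}$.

Let $A\le\infty$ bound the number of actions of each opponent, and put
$$\beta=\sum_{j\ne i}\epsilon_j,\quad \lambda=(k+1)\beta,\quad \bar\lambda=\min\{1,\lambda\},\quad N=(k+1)(n-1),\quad L=\min\{A,N/\lambda\}.$$

### 3.2 Two Kinds of Opponent Calls

An *action call* $(s,j)$ returns a fresh sample from $\pi^j(\cdot|s)$, as in AORPO. A *distribution call* returns $\pi^j(\cdot|s)$ itself, for example as logits or Gaussian parameters. Either requires one evaluation of the opponent's policy.

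Only calls are counted. Expectations under the learned models, such as $\eta_i^{\rm branch}$, are treated as available, because model rollouts approximate them arbitrarily well without calls.

For lower bounds, take $r_{\max}=1$ and let $J_k=\mathbb E\,r(s_k,a_k)$ be the value of a full-length rollout with real opponents from a known start distribution. A *scheme* knows everything except $\pi^{-i}$. It may randomize and call at arbitrary states adaptively, using at most $Q$ calls in expectation. Let $\mathcal E_{\rm dist}(Q)$ and $\mathcal E_{\rm act}(Q)$ be the minimax root-mean-square errors for $J_k$ under the two kinds of call. The worst case is over all games with the given $n,k,A,(\epsilon_j)$.

## 4 Return Discrepancy Bounds

Theorem 2 of Zhang et al. states that
$$|\eta_i-\eta_i^{\rm branch}|\le2r_{\max}\Big[k\epsilon_m'+\gamma^{k+1}\epsilon_\pi+\frac{\gamma^{k+1}\epsilon_\pi}{1-\gamma}+\lambda\Big].\tag{1}$$
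This is nontrivial only if $\lambda<1$. The sum of its first three terms is at least
$$\Gamma=\epsilon_m'\sum_{t=1}^k\gamma^t+\frac{\gamma^{k+1}\epsilon_\pi}{1-\gamma+\gamma\epsilon_\pi}.$$
We first remove the last term.

**Theorem 1.** One signed rollout makes at most $(e^{2\lambda}-1)/2$ distribution calls in expectation. Its output $Z$ satisfies $\mathbb EZ=J$ and
$$|\eta_i-\mathbb EZ|\le2r_{\max}\Gamma,\qquad \mathbb EZ^2\le(4e^{2\lambda}-3)\,r_{\max}^2.$$

*Proof.* See Appendix A. ∎

For example, take $n=21$, $k=9$ and $\lambda=1/2$. A signed rollout is unbiased for $J$ with fewer than $0.86$ calls on average. Substituting real actions requires $200$ calls.

A fair comparison must also charge for variance. We therefore fix the total number of calls over all rollouts and bound the full error. Define
$$\Phi(L)=\min_{0\le x\le\lambda}\big\{L(\lambda-x)+(e^{2x}-1)^2\big\}\ \le\ \min\big\{N,\ A\lambda,\ (e^{2\lambda}-1)^2\big\}.$$

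**Theorem 2 (main bound).** For every $Q\ge0$, SOR makes at most $Q$ distribution calls in expectation and returns $\tilde\eta_i$ with
$$\sqrt{\mathbb E(\eta_i-\tilde\eta_i)^2}\le2r_{\max}\Big[\underbrace{\Gamma}_{\text{dynamics and policy shift}}+\underbrace{\min\big\{\bar\lambda,\sqrt{\Phi(L)/Q}\big\}}_{\text{opponents}}\Big].\tag{2}$$
Moreover, $\mathcal E_{\rm dist}(Q)\le2\min\{\bar\lambda,\sqrt{\Phi(L)/Q}\}$.

*Proof.* See Appendix A. ∎

At $Q=0$ the output is $\eta_i^{\rm branch}$, so (2) implies (1). For $\lambda\le1$ the opponent term is at most $7\lambda/\sqrt Q$. The next theorem shows how little room remains. Throughout, $c>0$ denotes a universal constant.

**Theorem 3.** Let $A\ge3$, $Q>0$ and $\epsilon_j\le1/2$ for all $j$. Then
$$\mathcal E_{\rm dist}(Q)\ge c\min\{\bar\lambda,\sqrt{\Psi/Q}\}$$
for each of the following choices:

- (a) $\Psi=\bar\lambda^2$;
- (b) $\Psi=\Phi(L/(n-1))$, which is at least $\Phi(L)/(n-1)$;
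- (c) $\Psi=\min\{N,A\lambda,(e^{\lambda/8}-1)^2\}$, provided $k\ge1$ and the $\epsilon_j$ are equal.

*Proof.* See Appendix B.1. ∎

By (a), the opponent term in (2) is optimal up to a universal constant whenever (1) is nontrivial. By (b), it is optimal for every $\lambda$ when $n$ is bounded, including the growth rate $e^{4\lambda}$ of $\Phi$ before it saturates. By (c), the same three regimes occur for arbitrarily many agents.

It remains to ask whether action calls could do as well. List each $\epsilon_j$ exactly $k+1$ times and sort the list as $\kappa_{(1)}\ge\dots\ge\kappa_{(N)}$.

**Theorem 4.** For $A\ge2$ and $Q>0$, we have $c\,\Xi\le\mathcal E_{\rm act}(Q)\le2\Xi$, where
$$\Xi=\min\Big\{1,\ \min_{0\le q\le N}\Big[\sqrt{q/Q}+\sum_{\ell>q}\kappa_{(\ell)}\Big]\Big\}.$$
For equal errors, $\Xi=\min\{\bar\lambda,\sqrt{N/Q}\}$.

*Proof.* See Appendix B.2. ∎

**Remark.** Suppose the errors are equal and $\lambda\le1$. Reducing the opponent error to $\alpha\lambda$, for small $\alpha$, takes $\Theta(\alpha^{-2})$ distribution calls but $\Theta(N\lambda^{-2}\alpha^{-2})$ action calls. Thus no change to the schedule of AORPO can attain (2).

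The lower bounds also apply to $\eta_i$ itself, with a factor $\gamma^k$. In the hard games, rewards vanish before step $k$. Let the reward at step $k$ persist forever, and take $\hat{\mathcal T}=\mathcal T$ and $\pi_D^{-i}=\hat\pi^{-i}$. Let $\pi_D^i$ play an extra action that freezes the initial state. The collected data are then uninformative, and $\eta_i=J=\gamma^kJ_k$.

## 5 The SOR Method

### 5.1 Signed Opponent-wise Rollout

A *slot* is a pair consisting of a step and an opponent. Number the slots $1,\dots,N$ by step, and within each step by decreasing $\epsilon_j$. Let $\kappa_\ell$ be the error bound of the opponent in slot $\ell$.

A *history* records $T$, the branch state and everything generated so far. For uniformity, every history is continued through all $N$ slots. Its *payoff* is the reward at rollout step $\min\{T,k\}$.

> **Algorithm 1: Signed rollout.**
> Start with one history of sign $+1$, called the *trunk*. Process each history independently, drawing ego actions from $\pi^i$ and transitions from $\hat{\mathcal T}$. At a slot of opponent $j$ in state $s$:
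> 1. With probability $\epsilon_j$, call $(s,j)$. Write $\pi^j(\cdot|s)-\hat\pi^j(\cdot|s)=d(\nu^+-\nu^-)$, where $d\le\epsilon_j$ is the total variation distance and $\nu^\pm$ are probability distributions.
> 2. If a call was made, then with probability $d/\epsilon_j$ create two copies of the history. One keeps the sign and fills the slot from $\nu^+$. The other reverses the sign and fills it from $\nu^-$.
> 3. In all cases, fill the slot of the original history from $\hat\pi^j(\cdot|s)$. Move all these histories to the next slot.
>
> Return the signed sum $Z$ of all payoffs, and the *correction* $Y=Z-(\text{payoff of the trunk})$.

The trunk is exactly the rollout analyzed in (1), and the side branches estimate its bias.

### 5.2 Allocating the Calls

For large $\lambda$ the branches multiply, so we first sample some slots exactly. If $A=\infty$, an *exact step* calls the opponent and samples its action.

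If $A<\infty$, put $\underline\pi(a)=(\hat\pi^j(a|s)-\epsilon_j)_+$, so that $\underline\pi\le\pi^j(\cdot|s)$. With probability $\sum_a\underline\pi(a)$, sample proportionally to $\underline\pi$ without a call. Otherwise, call and sample proportionally to $\pi^j(\cdot|s)-\underline\pi$. The action has law $\pi^j(\cdot|s)$, and the call probability is at most $\min\{1,A\epsilon_j\}$.

An *$M$-average* of a random variable $X$ is the sum of a Poisson($M$) number of independent copies, divided by $M$. It has mean $\mathbb EX$ and variance $\mathbb EX^2/M$.

Let $x$ attain the minimum in $\Phi(L)$, and put $g=e^{2x}-1$ and $C_0=L(\lambda-x)$. SOR uses the first of the following cases that applies.

1. If $Q\bar\lambda^2\le\Phi(L)$, return $\eta_i^{\rm branch}$.
2. If $x=\lambda$, return $\eta_i^{\rm branch}$ plus a $(2Q/g)$-average of corrections from fresh starts.
3. Otherwise, put $M=\sqrt{12C_0}$ and generate a variable $X$ as follows. Randomize $q$ between two consecutive integers so that $\mathbb E\sum_{\ell\le q}\kappa_\ell=\lambda-x$. Fill the first $q$ slots by exact steps, reaching a history $H$. Let $X$ be the expected model payoff from $H$ plus an $M$-average of corrections started at $H$. Return a $Q/(C_0+Mg/2)$-average of $X$.

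## 6 Conclusion

We replaced the opponent term in the branched-rollout bound by a term that decreases with the call budget, and proved matching lower bounds. Where the earlier bound is nontrivial, the required number of distribution calls depends on $n$ and $k$ only through $\lambda$.

When both $n$ and $\lambda$ are large, our bounds on the number of calls differ by up to a factor $n-1$, or, for equal errors, by the constant in the exponent. Closing this gap is open. Like (1), our results concern the return of given policies. We have not tested SOR inside a training loop.

# Appendix

We normalize $r_{\max}=1$. Logarithms are natural.

## A Upper Bounds for Signed Opponent-wise Rollouts

**Proof of Theorem 1.** Apply Lemma C.2 at the first slot, average over the start, and use $G_1\le e^{2\lambda}$. Lemma C.1 then gives the discrepancy bound. ∎

**Proof of Theorem 2.** By Lemma C.1 and the triangle inequality in $L^2$, it suffices to bound the error relative to $J$. The same argument applies to $J_k$.

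In case 1, couple real and modeled actions slot by slot. The histories differ with probability at most $\bar\lambda$, so $|\eta_i^{\rm branch}-J|\le2\bar\lambda$.

In case 2, Lemma C.2 shows that the output is unbiased and uses at most $(2Q/g)(g/2)=Q$ expected calls. Its variance is at most $6g/(2Q/g)=3\Phi(L)/Q$.

In case 3, the ordering of slots gives $\sum_{\ell\le q}\kappa_\ell\ge q\lambda/N$ for every $q$. Given $q$, the expected number of calls in the exact steps is therefore at most
$$\min\Big\{q,\ A\sum_{\ell\le q}\kappa_\ell\Big\}\le L\sum_{\ell\le q}\kappa_\ell.$$
The right side has mean $C_0$. Only one factor of $G_{q+1}$ is random, so $\mathbb EG_{q+1}\le e^{2x}$.

By Lemma C.2, $\mathbb E[X|H]$ is the expected payoff from $H$ with real opponents, which lies in $[-1,1]$. Hence $\mathbb EX=J$ and $\mathbb EX^2\le1+6g/M$. One copy of $X$ uses at most $C_0+Mg/2$ expected calls, so the budget is met. The output has variance at most
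$$\frac{(1+6g/M)(C_0+Mg/2)}Q=\frac{(\sqrt{C_0}+\sqrt3\,g)^2}Q\le\frac{4(C_0+g^2)}Q=\frac{4\Phi(L)}Q.\qquad∎$$

## B Lower Bounds

### B.1 Distribution Calls

The *information about $U$ gained at a step* is the mutual information between $U$ and that step's observation, given the realized past. The past includes the scheme's coins. The information gained in a class of steps is the expected sum over those steps, where membership in the class is determined by the past. By the chain rule, from any time onward at most $\log2$ can be gained about a sign.

**The hard games.** Split the $k+1$ steps into $K_1$ *walk* steps followed by $K_2\ge1$ *readout* steps. The initial state is uniform on $S$ roots. The state records the root and all opponent actions so far, and the ego action is irrelevant. The states at times $0,\dots,K_1$ form a forest.

Opponent $j$ has actions $0,\dots,B_j$, where
$$B_j=\min\{A-1,\lfloor1/\epsilon_j\rfloor\}\ge\max\big\{2,\tfrac23\min\{A,1/\epsilon_j\}\big\}.$$
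At an internal node $u$, its model gives mass $\epsilon_j$ to each nonzero action and the rest to $0$. The real opponent has a *banned* action $b_{u,j}\in\{1,\dots,B_j\}$, whose mass it spreads equally over the other nonzero actions.

Each leaf $v$ has a label $y_v\in\{0,1\}$. During readout the models always play $0$. Real opponent $j$ plays $1$ with probability $\epsilon_jy_v$, and $0$ otherwise. The reward is $0$ before step $k$. At step $k$ it is the indicator that some opponent played $1$ during readout. Its mean given $v$ is $\rho y_v$, where
$$\rho=1-\prod_j(1-\epsilon_j)^{K_2}\ge1-e^{-K_2\beta}.$$
All opponent-model errors are at most $\epsilon_j$, as required.

Give a nonzero action of opponent $j$ weight $1/B_j$, and let $W(u)$ be the total weight on the path to $u$. Call a leaf *heavy* if $W(v)\ge D:=K_1\beta-1$. Call it *clean* if its path contains no banned action.

Under real play, the leaf weight is a sum of independent $[0,1]$ variables, with mean $K_1\beta$ and a law that does not depend on the bans. Feige (2006) proved that a sum $X$ of independent nonnegative variables, each of mean at most one, satisfies $\Pr(X<\mathbb EX+1)\ge1/13$. Applying this to one minus each weight shows that the leaf is heavy with probability $p_H\ge1/13$.

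**The prior.** Draw a uniform sign $\omega$. Each root $o$ has a spin $\sigma_o$, equal to $\omega$ times an independent sign of mean $\delta\in(0,1/2]$. The bans are independent and uniform. Leaves that are not heavy have label $0$, and clean heavy leaves below $o$ have label $(1+\sigma_o)/2$. The remaining labels are specified in each part below.

Real play reaches only clean leaves, so
$$J_k=\frac{\rho p_H}S\sum_o\frac{1+\sigma_o}2.$$
A call reveals at most one ban or one label. Repeated observations can be discarded, so the number of observations is bounded.

**Reduction to information.** Let $I_o$ be the information about $\sigma_o$ gained from observations in its tree. These may include extra observations that we give away. We claim that
$$\sum_oI_o\le Q/\psi\ \text{ for all schemes and all }S,\delta\quad\Longrightarrow\quad\mathcal E_{\rm dist}(Q)\ge c\rho\min\{1,\sqrt{\psi/Q}\}.\tag{3}$$

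Apply Lemma C.3 to each pair $(\omega,\sigma_o)$, with no disclosure. The total information about $\omega$ is at most $\delta^2\sum_oI_o$. With $\delta=\min\{1/2,\sqrt{\psi/(8Q)}\}$, this is at most $1/8$. By Pinsker's inequality, the two transcript laws are within total variation $1/2$. Every test for $\omega$ thus errs with probability at least $1/4$.

The conditional means of $J_k$ given $\omega$ differ by $\Delta=\rho p_H\delta$. For large $S$, $J_k$ is within $\Delta/4$ of its conditional mean with probability at least $7/8$. Any estimate must therefore err by at least $\Delta/4$ with probability at least $1/8$. This proves (3).

**Proof of Theorem 3(a).** Take $K_1=0$, so $\rho\ge\bar\lambda/2$. Each $I_o$ is at most the probability that its tree receives a call. Hence (3) applies with $\psi=1$. ∎

**Proof of Theorem 3(b).** Put $L'=L/(n-1)$ and $\Psi=\Phi(L')$. If $\lambda\le1$ or $\Psi\le4$, then $\Psi=O(\bar\lambda^2)$ and (a) suffices. Otherwise take $K_2=\lceil1/\beta\rceil\le k+1$. Then $\rho\ge1/2$ and $D\ge\lambda-2-\beta$.

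*Step 1: spins.* For a child $v$ of $u$, let $\sigma_v=\sigma_u\xi_{uv}$, where $\xi_{uv}$ is $-1$ raised to the number of banned actions on that edge. Give every heavy leaf the label $(1+\sigma_v)/2$. This agrees with the rule for clean leaves. Taking the product over opponents with a nonzero action on the edge,
$$0\le\theta_{uv}:=\mathbb E\xi_{uv}=\prod_j(1-2/B_j)\le e^{-2(W(v)-W(u))}.$$
Since $1/L'=\max\{(n-1)/A,\beta\}$, we also have
$$W(v)-W(u)\le w:=\sum_{j\ne i}1/B_j\le3/L'.$$

*Step 2: extra observations.* Answer a walk call at $u$ by *opening* $u$, which reveals all its bans. Answer a readout call at a heavy leaf $v$ by a *probe*, which reveals $\sigma_v$. Other readout calls reveal nothing.

Before a new probe in a previously probed tree, also open the node where its path leaves the union of the earlier probe paths. Each call then causes at most one opening and one probe. An unopened node has probes below at most one of its children.

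*Step 3: one node.* Let $I_u$ be the information about $\sigma_u$ gained from observations in the subtree of $u$, including $u$ itself. For an internal node $u$ and any numbers $t_v\in[\theta_{uv}^2,1]$ indexed by its children, we claim
$$I_u\le\sum_vt_vI_v+4\max_v(1-t_v)\Pr(u\text{ is opened}).\tag{4}$$

We use two independence facts. First, given the spin of a node, the hidden variables inside and outside its subtree are independent. This remains true given the past, because each observation constrains only one side. Second, the bans of an unopened node with no probe below it are independent of the past, its own spin and all spins outside its subtree, taken jointly. In particular, nothing contributes to $I_u$ before the first probe below $u$.

Suppose this first probe passes through the child $v$ while $u$ is unopened, and condition on the past just before it. Then $\xi_{uv}$ has its prior law and is independent of $\sigma_u$. Until $u$ is opened, observations in the subtree of $v$ are inner for $(\sigma_u,\sigma_v)$ in the sense of Lemma C.3, and all others are outer.

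During this period the past depends on the bans at $u$ only through $\xi_{uv}$. Opening $u$ therefore gives the same information about $\sigma_u$ as disclosing $\xi_{uv}$. By Lemma C.3, the contribution of this period to $I_u$, including the opening, is at most $t_v$ times its contribution to $I_v$, plus $e(1-t_v)$ times the conditional probability of opening $u$.

After $u$ is opened, an observation in the subtree of any child $v$ gives equal information about $\sigma_u$ and $\sigma_v$. The conditional total over all children is at most $\log2$. Weighting each observation by $t_v$ therefore loses at most $\max_v(1-t_v)\log2$. Taking expectations and using $e+\log2<4$ proves (4).

*Step 4: summing over the forest.* Put $z=\Psi/(4L')$ and
$$\phi(W)=\begin{cases}1+4(z-W),&W\le z,\\ e^{4(z-W)},&W\ge z.\end{cases}$$
This function is decreasing and at most $e^{4(z-W)}$. Both $\phi$ and $\log\phi$ are $4$-Lipschitz. Hence $t_v=\phi(W(v))/\phi(W(u))$ is allowed in (4), and $\phi(W(u))(1-t_v)\le4w$.

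Multiply (4) by $\phi(W(u))$ and sum over internal nodes. At a leaf, $I_v\le\Pr(v\text{ is probed})$, and only heavy leaves are probed. The sum telescopes to
$$(1+4z)\sum_oI_o\le(\phi(D)+16w)\,Q.$$

Since $4<\Psi\le L'\lambda$, we have $\beta\le z\le\lambda/4$. Substituting $x=\lambda-2z$ in the definition of $\Phi(L')$ gives $\Psi\le\Psi/2+e^{4x}$. Consequently,
$$\phi(D)\le e^{8-4x}\le\frac{2e^8}\Psi,\qquad\frac{16w}{1+4z}\le\frac{48}\Psi.$$
Now apply (3) with $\psi=\Psi/(2e^8+48)$. ∎

**Proof of Theorem 3(c).** Part (a) covers $\lambda\le8$. For $\lambda>8$, take $K_1=\lceil(k+1)/2\rceil$. Then $K_2\ge(k+1)/3$, $\rho\ge1/2$ and $D\ge\lambda/2-1$. Give every leaf that is not clean the label $0$. All $B_j$ equal some $B\ge2L/3$. Put
$$R=\big\lfloor\min\{B\lambda/8,\ e^{\lambda/4}/2\}\big\rfloor\ge2.$$

A walk call reveals one ban. Let a readout call at a heavy leaf reveal whether that leaf is clean. Reveal an entire tree, including its root spin, once a clean heavy leaf is found in it or it has received $R$ calls. Until then, its answers depend only on its bans and give no information about its spin.

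Consider a tree not yet revealed. The path to any heavy leaf contains at least $BD-R\ge B\lambda/4$ nonzero actions whose bans are unrevealed. Under the prior with the revealed bans fixed, the leaf is clean with probability at most
$$(1-1/B)^{B\lambda/4}\le e^{-\lambda/4}\le\frac1{2R}.$$
The posterior further conditions on fewer than $R$ specified heavy leaves not being clean. By a union bound, that event has probability at least $1/2$. So each call finds a clean heavy leaf with conditional probability at most $1/R$.

The expected number of revealed trees is thus at most $2Q/R$, and $\sum_oI_o\le2Q/R$. Apply (3), using $R\ge c\min\{L\lambda,e^{\lambda/4}\}$ and $L\lambda=\min\{N,A\lambda\}$. ∎

### B.2 Action Calls

**Proof of Theorem 4.** For $q\ge1$, use real actions in the $q$ slots of largest error and take a $(Q/q)$-average of the payoff. The standard deviation is at most $\sqrt{q/Q}$. By coupling, the bias is at most $2\sum_{\ell>q}\kappa_{(\ell)}$. For $q=0$ use the model value. The output $0$ has error at most $1$. This proves the upper bound.

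For the lower bound, we first find a positive vector $u$ with $u_\ell\le\kappa_{(\ell)}$, $\|u\|_2^2\le1/Q$ and $\|u\|_1\ge\Xi/2$. If $\sum_\ell\kappa_{(\ell)}^2\le1/Q$, take $u_\ell=\kappa_{(\ell)}$.

Otherwise take $u_\ell=\min\{\kappa_{(\ell)},\tau\}$, with $\tau$ chosen so that $\|u\|_2^2=1/Q$. If $q$ entries equal $\tau$, then $q/Q\le q\tau\|u\|_1\le\|u\|_1^2$ and $\sum_{\ell>q}\kappa_{(\ell)}\le\|u\|_1$. Hence $\Xi\le2\|u\|_1$.

Rescale $u$ by $\frac14\min\{1,1/\|u\|_1\}$. Now $\Xi/8\le\|u\|_1\le1/4$ and $\|u\|_2^2\le1/(16Q)$.

Use binary actions, with the state recording the time and whether a $1$ has been played. In the slot with bound $\kappa_{(\ell)}$, the model plays $1$ with probability $p_\ell=u_\ell^2/(4\|u\|_2^2)$. The real probabilities are either $(p_\ell)$ or $(p_\ell+u_\ell)$. The final reward is $1$ if no opponent ever plays $1$, and $-1$ otherwise. Since $\sum_\ell(p_\ell+u_\ell)\le1/2$, the two values of $J_k$ differ by
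$$2\Big[\prod_\ell(1-p_\ell)-\prod_\ell(1-p_\ell-u_\ell)\Big]\ge\|u\|_1.$$

Each call contributes KL divergence at most $u_\ell^2/(p_\ell(1-p_\ell))\le1/(3Q)$. By the chain rule, the transcripts have divergence at most $1/3$, and hence total variation below $1/2$. Under one of the hypotheses, the error is at least $\|u\|_1/2$ with probability at least $1/4$. This proves the lower bound.

For equal errors, the expression minimized in $\Xi$ is concave in $q$, so its minimum is at $0$ or $N$. ∎

## C Useful Lemmas

**Lemma C.1.** $|\eta_i-J|\le2\Gamma$.

*Proof.* Fix $T$ and put $p=\min\{1,\epsilon_\pi\}$. Couple the real trajectory with the one defining $J$, maximally at each move while they agree. They agree up to the branch state with probability at least $(1-p)^{(T-k)_+}$.

Afterwards their policies coincide. The probability of first separating at a given transition is at most the expected dynamics error along the real trajectory, which is at most $\epsilon_m'$. Averaging over $T$, the total separation probability is at most
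$$\mathbb E\big[1-(1-p)^{(T-k)_+}\big]+\epsilon_m'\,\mathbb E\min\{T,k\}=\frac{\gamma^{k+1}p}{1-\gamma+\gamma p}+\epsilon_m'\sum_{t=1}^k\gamma^t\le\Gamma.$$
The rewards differ by at most $2$. ∎

**Lemma C.2.** Start Algorithm 1 at a history $H$ just before slot $\ell$. Let $V(H)$ and $\hat V(H)$ be its expected payoffs with real and modeled opponents. Put $G_\ell=\prod_{\ell'\ge\ell}(1+2\kappa_{\ell'})$. Then
$$\mathbb EZ=V(H),\quad\mathbb EY=V(H)-\hat V(H),\quad\mathbb EZ^2\le4G_\ell-3,\quad\mathbb EY^2\le6(G_\ell-1),$$
and the expected number of calls is at most $(G_\ell-1)/2$.

*Proof.* Use backward induction, the case $\ell=N+1$ being immediate. Write $\kappa=\kappa_\ell$ and $G=G_{\ell+1}$. Then
$$Z=Z^0+\iota(Z^+-Z^-),\qquad Y=Y^0+\iota(Z^+-Z^-).$$
Here $\iota$ is Bernoulli($d$) with $d\le\kappa$. The superscripts denote continuations of sign $+1$ after an action from $\hat\pi^j$, $\nu^+$ and $\nu^-$. These three continuations and $\iota$ are independent.

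The identity $\hat\pi^j+d(\nu^+-\nu^-)=\pi^j$ gives $\mathbb EZ=V(H)$. The trunk has mean payoff $\hat V(H)$, which gives $\mathbb EY$.

By induction, $Z^0,Z^+,Z^-$ have means in $[-1,1]$, and $|\mathbb EY^0|\le2$. Expanding the squares gives
$$\mathbb EZ^2\le(1+2\kappa)(4G-3)+6\kappa=4G_\ell-3,$$
$$\mathbb EY^2\le6(G-1)+\kappa(8G-4)+8\kappa\le6(G_\ell-1).$$
The expected number of calls is at most $\kappa+(1+2\kappa)(G-1)/2=(G_\ell-1)/2$. ∎

**Lemma C.3 (contraction with optional disclosure).** Let $U$ be a random sign with any law, and let $V=U\xi$, where $\xi$ is an independent sign of mean $\theta\in[0,1]$. A bounded number of observations are made adaptively. Each has one of two types, determined by the past:

- *inner*: independent of $U$ given $V$ and the past;
- *outer*: independent of $V$ given $U$ and the past.

At the end, $\xi$ is disclosed on an event $E$ determined by the past. Let $I_V$ be the information about $V$ gained in inner steps. Let $I_U$ be the information about $U$ gained in inner steps and the disclosure. Then
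$$I_U\le tI_V+e(1-t)\Pr(E)\qquad\text{for all }t\in[\theta^2,1].$$

*Proof.* The case $\theta=1$ is trivial. Otherwise put $p_0=(1-\theta)/2$ and $\zeta=1-\theta^2\ge p_0$. The claim is affine in $t$, so it suffices to treat $t=1$ and $t=\theta^2$.

*Step 1: the posterior.* Before disclosure, the posterior of $(U,V)$ is proportional to $\alpha(u)\Pr(\xi=uv)\chi(v)$ for some nonnegative $\alpha,\chi$. Outer steps change only $\alpha$, and inner steps change only $\chi$. Under this posterior, write
$$q_s=\Pr(U=s),\qquad p_s=\Pr(\xi=-1\mid U=s),\qquad y=\Pr(V=1)$$
for $s=\pm$. The numbers $p_\pm$ are determined by $\chi$ alone. For a continuous function $F$ on $[0,1]$, put $\bar F=\sum_sq_sF(p_s)$.

An outer step preserves $\mathbb E\bar F$, since it fixes $p_\pm$ and $q_\pm$ are martingales. An inner step fixes the law of $U$ given $V$. It therefore moves the posterior along a segment parametrized by the martingale $y$. If $y\in\{0,1\}$, it does not move.

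On the segment, $q_s$ and $q_sp_s$ are affine in $y$, and $|dp_s/dy|=p_s(1-p_s)/(y(1-y))$. For $F$ twice differentiable on $(0,1)$, it follows that
$$\frac{d^2\bar F}{dy^2}=\sum_sq_sF''(p_s)\frac{p_s^2(1-p_s)^2}{y^2(1-y)^2}.\tag{5}$$

Let $\Lambda(p)=p\log p+(1-p)\log(1-p)$. In an inner step, the information about $V$ is the expected increase of $\Lambda(y)$. By the chain rule, it also equals the information about $U$ plus the expected increase of $\bar\Lambda$. Thus the part of $I_U$ from inner steps is
$$I_U^{\rm in}=I_V-\big(\mathbb E\bar\Lambda_{\rm end}-\Lambda(p_0)\big),\tag{6}$$
where "end" refers to the posterior before any disclosure. Writing $\mathrm{kl}$ for binary relative entropy, the disclosure gives conditional information at most
$$\sum_sq_s\,\mathrm{kl}(p_s\|p_*)\qquad\text{for any }p_*\in(0,1).\tag{7}$$

*Step 2: $t=1$.* Take $p_*=p_0$. The function $\mathrm{kl}(\cdot\|p_0)$ differs from $\Lambda$ by an affine function, and $\mathbb E\bar F$ is constant in time for affine $F$. So (7) is nonnegative with mean $\mathbb E\bar\Lambda_{\rm end}-\Lambda(p_0)$. By (6), $I_U\le I_V$.

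*Step 3: a pointwise inequality.* For $0<y<1$, we claim
$$\sum_sq_s\min\{p_s,\zeta\}(1-p_s)\ge\zeta\,y(1-y).\tag{8}$$

Suppose first that $p_+,p_-\le\zeta$. The left side is then $(1-\varrho^2)y(1-y)$, where $\varrho$ is the correlation of $U$ and $V$, taken as $0$ if $U$ is constant. Write $P_{uv}$ for their joint probabilities, and put $a=\sqrt{P_{++}P_{--}}$ and $b=\sqrt{P_{+-}P_{-+}}$. For nonconstant $U$, the form of the posterior gives $a/b=(1-p_0)/p_0$. By Cauchy–Schwarz, both $q_+q_-$ and $y(1-y)$ are at least $(a+b)^2$. Hence
$$\varrho^2=\frac{(a^2-b^2)^2}{q_+q_-\,y(1-y)}\le\Big(\frac{a-b}{a+b}\Big)^2=\theta^2,$$
which gives (8).

Otherwise, by symmetry, suppose $p_->\zeta$. The odds of $p_+$ and $p_-$ have product $(p_0/(1-p_0))^2\le1$, so $p_-\le1-p_+$. Thus $y=q_+(1-p_+)+q_-p_-\le1-p_+$. Also $\min\{p_+,\zeta\}\ge\zeta p_+$. The left side of (8) is therefore at least
$$\zeta y\,[q_+p_++q_-(1-p_-)]=\zeta y(1-y).$$

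*Step 4: $t=\theta^2$.* Define $f$ by $f(0)=f'(0)=0$ and
$$f''(p)=\frac{(p-\zeta)_+}{p^2(1-p)}.$$
Then $f\ge0$ and $f(p_0)=0$. It extends continuously to $1$, with $f(1)=\log(1/\zeta)-1+\zeta$. The function $F=\Lambda-f$ satisfies
$$F''(p)=\frac{\min\{p,\zeta\}}{p^2(1-p)}.$$
By (5) and (8), $\bar F-\zeta\Lambda(y)$ is convex along every inner segment. Applying Jensen's inequality at each inner step gives $\mathbb E\bar F_{\rm end}-F(p_0)\ge\zeta I_V$. Substituting in (6),
$$I_U^{\rm in}\le\theta^2I_V-\mathbb E\bar f_{\rm end}.\tag{9}$$

Finally, take $p_*=e\zeta/(1+e\zeta)$. The function $\mathrm{kl}(p\|p_*)-f(p)$ is convex, since its second derivative is $F''$. Its values at $0$ and $1$ are $\log(1+e\zeta)$ and $\log(1+e\zeta)-\zeta$, so it is at most $e\zeta$ throughout $[0,1]$. By (7) and $f\ge0$, the disclosure contributes at most
$$\mathbb E\bar f_{\rm end}+e\zeta\Pr(E).$$
Adding this to (9) proves the lemma. ∎
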